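# The Trade-off Between Size and Accuracy in Robust Causal Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-level intervention can be carried out in many ways at the low level, and the predictions of a useful abstract causal model should not depend on which one is used. We determine how many values the high-level variables then need in the worst case. We consider finite recursive models, and implementations that are independent across the intervened variables and exceed a reference distribution by a factor of at most $D$. Error is total variation distance, averaged over the values to which the variables are set.

Every such model has an abstraction with error $\alpha$, possibly confounded, whose size is bounded independently of the number of low-level states. For unconfounded models on a fixed graph, with $D>1$ and outcomes of interest that may take eight values, the worst-case size is $A_{k+2}(\alpha^{-\Theta(1)})$. Here $A_j$ is the $j$th function of the Ackermann hierarchy, and $k\ge1$ is the largest number of nodes with two or more parents on a directed path. Over all graphs with $n\ge3$ nodes, the size is $A_n(\Theta(\alpha^{-2}))$. In contrast, exponential size suffices for every graph if the way each variable is set does not depend on the values chosen for the others.

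## 1 INTRODUCTION

Scientists make causal claims about temperatures, prices and populations, although the systems concerned have vastly more states than these quantities distinguish. Beckers, Eberhardt, and Halpern (2019), extending the exact accounts of Rubenstein et al. (2017) and Beckers and Halpern (2019), argued that such high-level models are in general only approximately correct. They defined measures of the error so that simplicity could be weighed against accuracy. Their framework evaluates a high-level model once one has been proposed. It leaves open whether a small and accurate one exists, and how fast it must grow as the error is reduced.

The obstacle that we study is the ambiguity of high-level interventions (Spirtes and Scheines 2004). Consider an extension of the climate example of Chalupka et al. (2016a). A wind field $X_1$ and a field of ocean currents $X_2$ affect sea surface temperatures $X_3$. These, together with a humidity field $X_4$, affect rainfall $X_5$:
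$$X_1\to X_3\leftarrow X_2,\qquad X_3\to X_5\leftarrow X_4 .$$
We care only about a few categories of rainfall, and would like to sort the values of the other fields into a small number of types. But "set the wind to type 7" does not specify a wind field, and different fields of that type may have different effects.

Beckers et al. handle this with a distribution over the low-level implementations of each high-level intervention. That distribution will rarely be known exactly. Suppose we know only that it makes no wind field more than twice as likely as some reference distribution does, and similarly for the other fields. How many types do we need so that, for most high-level interventions, the remaining uncertainty hardly matters?

The main contribution of this paper is a worst-case answer to this question. We assume that different variables are set independently of each other, and we measure the error $\alpha$ in total variation, on average over the values that are set. We show that a bounded number of types always suffices, however many low-level states there are and whatever the equations. For unconfounded models, and outcomes of interest that may take eight values, we also determine the growth rate. It is governed by the largest number $k$ of nodes with several parents on a directed path. If $k=1$, the growth is a tower of exponentials. Each further such node raises it by exactly one level of the Ackermann hierarchy. For the graph above $k=2$, and the worst-case number of types is obtained by iterating the tower function $\Theta(\alpha^{-2})$ times.

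## 2 PRELIMINARIES

**Definition 2.1.** Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$, numbered so that parents precede children. A *causal model on $G$* has endogenous variables $X_v$ with finite ranges $\Omega_v$, exogenous variables $U_v$ with finite ranges, a probability on *contexts* $(u_1,\dots,u_n)$, and equations $X_v=F_v(X_{\mathrm{pa}(v)},U_v)$. It is *Markovian* if the $U_v$ are independent. ∎

An equation may ignore some of its arguments. Each $X_v$ may be a large cluster of microvariables, as in the climate example. Since the $U_v$ may be dependent, arbitrary confounding is allowed.

The intervention $X_S\gets x$ replaces the equations for $v\in S$ by $X_v=x_v$. For a distribution $\nu$ on such $x$, let $\Pr^\nu$ be the distribution of $X$ when $x$ is drawn from $\nu$, independently of the context, and $X_S\gets x$ is performed.

### 2.1 Abstraction

An abstraction that forgets everything is perfectly accurate, so we must say what has to be kept. We also need a reference way of setting each variable.

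**Definition 2.2.** A *system* is a causal model $M_L$ together with, for each $v$, an *outcome* $o_v:\Omega_v\to\{1,\dots,q\}$ and a *reference distribution* $\mu_v$ with full support on $\Omega_v$. A *coarse-graining* $\tau=(\tau_1,\dots,\tau_n)$ partitions each $\Omega_v$ into *cells* on which $o_v$ is constant. We write $Y_v=\tau_v(X_v)$ for the cell of $X_v$. The *size* $|\tau|$ is the largest number of cells of any $\tau_v$. ∎

Thus $\tau$ is constructive in the sense of Beckers and Halpern (2019). A *high-level model* $M_H$ is any causal model, on any acyclic graph, whose variables $Y_v$ range over the cells. We write $\Pr_H^y$ for its distribution under $Y_S\gets y$.

Let $\mu_S=\prod_{v\in S}\mu_v$. We write $\Pr_S$ and $\mathbb E_S$ for probability and expectation in the low-level experiment that sets $X_S$ according to $\mu_S$. Conditioning this experiment on $Y_S=y$ gives the *reference implementation* of $Y_S\gets y$.

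## 3 ROBUST APPROXIMATE ABSTRACTION

We want the high-level model to be right for every implementation that is not too finely tuned.

**Definition 3.1.** For $D\ge1$, a *$D$-implementation* of $Y_S\gets y$ is a product distribution $\nu=\prod_{v\in S}\nu_v$ such that $\nu_v(x)\le D\,\mu_v(x\mid\tau_v=y_v)$ for all $v\in S$ and $x\in\Omega_v$. ∎

**Definition 3.2.** With TV denoting total variation distance, let
$$\mathrm{err}(y)=\max_\nu \mathrm{TV}\big(\tau({\Pr}_L^\nu),{\Pr}_H^y\big),\qquad d_{\tau,D}(M_L,M_H)=\max_S\ \mathbb E_S\,\mathrm{err}(Y_S),$$
where $\nu$ ranges over the $D$-implementations of $Y_S\gets y$ and $S$ over all sets of nodes. The pair $(\tau,M_H)$ is a *$D$-robust $\alpha$-abstraction* if $d_{\tau,D}(M_L,M_H)\le\alpha$. ∎

As with the intervention distributions of Beckers et al., the implementation may depend on the whole high-level intervention. If $d_{\tau,D}\le\alpha^2$, then for every $S$ the settings with error at most $\alpha$ have probability at least $1-\alpha$. These can serve as the allowed high-level interventions.

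When the implementation is known exactly, abstraction is cheap. (The proofs of all results are in the appendix.)

**Proposition 3.3.** *Every system has a $1$-robust $\alpha$-abstraction of size at most $q+2n/\alpha$.*

The proof moves the lost detail into the high-level context, in the spirit of the projected abstractions of Xia and Bareinboim (2025). It works for any coarse-graining with small cells, so $D=1$ says little about whether the variables are well chosen.

Definition 3.2 differs from the distances of Beckers et al. It averages over $y$, it restricts implementations to bounded product distributions, and it compares distributions, whereas they compare states context by context. The next two examples, both familiar from graph regularity, show that a general existence theorem needs each of these choices. Both have the graph $X_1\to X_3\leftarrow X_2$, uniform reference distributions, and a binary $X_3$ that is its own outcome. Let $|\tau|\le K$.

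**Example 3.4.** Let $X_1,X_2$ range over $\{1,\dots,N\}$ with $N>20K$, and let $X_3=1$ iff $X_1<X_2$. Call $x$ central in a cell if at least a fifth of the cell lies on each side of $x$. Each of $\tau_1,\tau_2$ has at most $2N/5+2K$ points that are not central in their cell, so some $x$ is central for both. Put $X_1$ uniformly below $x$ and $X_2$ uniformly above it, within their cells, or do the reverse. These are $5$-implementations of the same intervention, and they give opposite values of $X_3$. So for $D=5$ some high-level intervention has error at least $1/2$. ∎

**Example 3.5.** Let $X_1,X_2$ range over $\mathbb F_2^m$ with $2^{m/2}\ge6K$, and let $X_3=\langle X_1,X_2\rangle$. Lindsey's lemma says that the sum of $(-1)^{\langle x,x'\rangle}$ over $P\times P'$ has absolute value at most $(2^m|P||P'|)^{1/2}$. The average absolute bias of a pair of cells is therefore at most $K2^{-m/2}\le1/6$. So on pairs of total probability at least $1/2$, each value of $X_3$ has probability at least $1/3$.

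On these pairs, either value can be forced by a point mass, or by a non-product distribution of relative density at most 3. Moreover, under the reference implementation, any prediction of $X_3$ from the context and the two cells fails with probability at least $1/3$. ∎

## 4 TRADING OFF SIZE AND ACCURACY

Write $f^{(x)}$ for the $x$-fold iterate of $f$. The Ackermann hierarchy is defined by $A_1(x)=2x$ and $A_{j+1}(x)=A_j^{(x)}(1)$, with real arguments rounded down. Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos.

**Definition 4.1.** A node is *simple* if it has exactly one parent and its exogenous variable is independent of the tuple of all the other exogenous variables. A node that is neither a root nor simple is a *junction*. The *level* of $v$ is the largest number of junctions on a directed path ending at $v$, including $v$. The *junction depth* is the largest level. ∎

In a Markovian model the junctions are the nodes with at least two parents, so levels and junction depth are determined by the graph. Our first theorem applies to all systems, Markovian or not.

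**Theorem 4.2.** *For all $n,q,D$ there is a constant $C$ such that, for $0<\alpha\le1/2$, every system with $n$ variables and junction depth $k$ has a $D$-robust $\alpha$-abstraction of size at most $A_{k+2}(\alpha^{-C})$. If $k\ge1$ and every node of level $k$ is a sink, then size $A_{k+2}(C\alpha^{-2})$ suffices.*

The idea is to split cells whenever the choice of implementation affects a later variable. Each split makes that variable more predictable, which can happen only boundedly often. However, the new cells are themselves high-level events, and must in turn be made insensitive to implementations further upstream. Each junction on a path therefore adds a nested loop. The next theorem shows that every one of these loops is needed, on every graph.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $G$ have junction depth $k\ge1$, let $D>1$ and $\lambda=\min(1,D-1)$, and let $0<\alpha\le c^k\lambda$. Then there is a Markovian system on $G$, whose only nonconstant outcome has eight values, such that every $D$-robust $\alpha$-abstraction has size at least $A_{k+2}(c^k\lambda^2\alpha^{-2})$.*

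The proof uses only interventions on two variables. It also uses nothing about $M_H$ except that it makes one prediction for each high-level intervention. So the bound cannot be avoided by allowing a richer kind of high-level model.

In the construction, one parent of a junction holds a table, the other holds an index, and the junction reports an entry of an encoding of the table. If the abstraction keeps the index and the entry, then robustness forces it to keep the table. That table can be used as a much larger index, or its bits can be entries reported by an earlier junction. Alternating these two uses produces the nested loops.

**Corollary 4.4.** *Fix $q\ge8$ and $D>1$. Let $K_G(\alpha)$ be the least $K$ such that every Markovian system on $G$ has a $D$-robust $\alpha$-abstraction of size at most $K$. As $\alpha\to0$:*

*(a) if $G$ has junction depth $k\ge1$, then $K_G(\alpha)=A_{k+2}(\alpha^{-\Theta(1)})$;*

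*(b) if in addition every node of level $k$ is a sink, then $K_G(\alpha)=A_{k+2}(\Theta(\alpha^{-2}))$;*

*(c) for $n\ge3$, the maximum of $K_G(\alpha)$ over graphs with $n$ nodes is $A_n(\Theta(\alpha^{-2}))$.*

Part (b) gives $A_4(\Theta(\alpha^{-2}))$ for the graph of the climate example.

We now relate these results to earlier work. Chalupka et al. (2016b) identify the coarsest exactly unambiguous description of a cause and its effect, which can be as large as the low-level model. Later work studies how abstraction errors compose (Rischel and Weichwald 2021), how they should be measured (Méloux et al. 2026), and how they can be controlled in learning (Saulus et al. 2026). Delimpaltadakis and Gleizer (2025) give rate-distortion lower bounds on the size of finite abstractions of dynamical systems. We know of no published counterpart of Corollary 4.4 for causal abstraction.

The closest mathematical precedent is the regularity lemma of Szemerédi (1978). For the graph $X_1\to X_3\leftarrow X_2$, Theorem 4.2 is essentially that lemma. Theorem 4.3 is then essentially the tower lower bound of Gowers (1997), with the sharp height found by Fox and Lovász (2017). That case is not new, although our proof of the lower bound is different.

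Our upper bound uses the entropy form of the refinement argument (Tao 2006). The link between nested descent and Ackermann bounds is also well known (see Figueira et al. 2011). Forcing one partition to be fine by means of another is Gowers's idea. Moshkovitz and Shapira (2019) iterate a one-sided form of it to prove Ackermann lower bounds for hypergraph regularity. In their setting, the level of the hierarchy comes from the arity of a relation and from partitions of tuples. In Theorem 4.3, only single variables are partitioned, no equation reads more than two of them, and the level comes from the way the equations are composed.

## 5 MODULAR IMPLEMENTATIONS

Definition 3.2 allows the way the wind is set to depend on the type chosen for the currents. In some applications each variable is set by a separate device that does not know the other settings. Rischel and Weichwald (2021), for instance, use one intervention kernel per variable. Such devices may still be biased in unknown ways.

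**Definition 5.1.** The pair $(\tau,M_H)$ is a *modularly $D$-robust $\alpha$-abstraction* if the following holds for every $S$ and every choice of distributions $\nu_{v,c}\le D\mu_v(\cdot\mid\tau_v=c)$, one for each $v\in S$ and cell $c$. When each $Y_S\gets y$ is implemented by $\nu=\prod_{v\in S}\nu_{v,y_v}$, the distance $\mathrm{TV}(\tau(\Pr_L^\nu),\Pr_H^y)$ is at most $\alpha$ on average over $y\sim\tau(\mu_S)$. ∎

With this restriction the hierarchy disappears. The reason is the same as for the weak regularity lemma of Frieze and Kannan (1999).

**Proposition 5.2.** *For all $n,q,D$ there is a constant $C$ such that, for $0<\alpha\le1/2$, every system with $n$ variables has a modularly $D$-robust $\alpha$-abstraction of size at most $2^{\alpha^{-C}}$.*

## 6 DISCUSSION AND CONCLUSIONS

In the sense of Definition 3.2, the existence of a bounded high-level description requires no smoothness, symmetry or separation of scales. Its cost depends on what is known about how interventions are carried out. The size is at most linear in $1/\alpha$ if the implementation is known, and at most exponential in a power of $1/\alpha$ if it is uncertain but modular. Without modularity, any fixed amount of uncertainty gives the growth rates of Corollary 4.4. An explanation of why real systems have small robust descriptions must therefore appeal to special features of their mechanisms or of our interventions.

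The results have several limits. They concern the worst case, and the systems in Theorem 4.3 are artificial. The high-level models that we construct may have confounding and edges that the low-level model lacks, and we do not claim that they preserve counterfactuals. When a node of the top level has a child, we determine the level of the hierarchy but not the exponent of $1/\alpha$. Finally, we have not tried to reduce the eight outcome values in Theorem 4.3 to two.

## Appendix: Proofs

Each result is restated before its proof. Logarithms are to base 2, and $\mathbb H_S$ and $\mathbb I_S$ denote entropy and mutual information under $\Pr_S$. We use the standard facts that, for integers $x\ge1$, $A_j(x)$ is nondecreasing in $j$ and $x$, and $A_j(x)\ge2x$.

Call $\tau$ *$\eta$-fine* if, at every node that is not a sink, every cell is a singleton or has $\mu_v$-mass at most $\eta$. This property is preserved by refinement.

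**Lemma A.1.** *(a) There is an $\eta$-fine $\tau$ of size at most $q+2/\eta$ that has at most $q$ cells at each sink. (b) If $\tau$ is $\eta$-fine, then some $M_H$ has $d_{\tau,1}(M_L,M_H)\le n\eta$.*

**Proof.** (a) At sinks, use the level sets of $o_v$. At other nodes, make each point of mass above $\eta/2$ a singleton. Pack the remaining points of each level set greedily into cells of mass in $(\eta/2,\eta]$, leaving at most one lighter cell per level set.

(b) A high-level context consists of a low-level context $u$ and independent samples $\xi_{v,c}\sim\mu_v(\cdot\mid\tau_v=c)$, one for each node and cell. Given this context and values $y_1,\dots,y_n$, define recursively
$$x^\circ_v=F_v(\hat x_{\mathrm{pa}(v)},u_v),\qquad \hat x_v=\begin{cases}x^\circ_v&\text{if }\tau_v(x^\circ_v)=y_v,\\ \xi_{v,y_v}&\text{otherwise.}\end{cases}$$
The high-level equation is $Y_v=\tau_v(x_v^\circ)$. It involves only the context and $y_1,\dots,y_{v-1}$.

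Couple the high-level run under $Y_S\gets y$ with the low-level run under $X_v\gets\xi_{v,y_v}$ for $v\in S$. They give the same high-level state unless, for some $v\in S$ that is not a sink, $\tau_v(x^\circ_v)=y_v$ and this cell is not a singleton. When $y\sim\tau(\mu_S)$, the cell $y_v$ is independent of $x_v^\circ$. So each such event has probability at most $\eta$. ∎

**Proposition 3.3.** *Every system has a $1$-robust $\alpha$-abstraction of size at most $q+2n/\alpha$.*

**Proof.** Take $\eta=\alpha/n$ in Lemma A.1. ∎

**Theorem 4.2.** *For some $C=C(n,q,D)$ and all $0<\alpha\le1/2$, every system of junction depth $k$ has a $D$-robust $\alpha$-abstraction of size at most $A_{k+2}(\alpha^{-C})$. Size $A_{k+2}(C\alpha^{-2})$ suffices if $k\ge1$ and every node of level $k$ is a sink.*

**Proof.** Let $\delta=\alpha^2/(2nD^{2n})$. A simple node has the same level as its parent, and a junction has a higher level than all its parents. In this proof, the subscript ${<}j$ refers to the nodes of level below $j$.

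For $t\in S$, let $T_t(S)$ be the set of nodes other than $t$ that can be reached from $t$ by a directed path whose later nodes are all simple and outside $S$. These sets are disjoint. Let $Q_j(S)$ consist of the nodes of level $j$ that are neither in $S$ nor in any $T_t(S)$. Under $\Pr_S$:

- $X_{T_t(S)}$ is a function of $X_t$ and $U_{T_t(S)}$;
- $X_{Q_j(S)}$ is a function of $X_{<j}$ and $U_{Q_j(S)}$.

Define
$$\Phi_j(\tau)=\sum_S\mathbb H_S(Y_{Q_j(S)}\mid Y_{<j}).$$
Say that $\tau$ is *stable at level $j$* if it satisfies the following two conditions.

**S1.** For every $t$ of level $j$, every $S\ni t$ and every $B\subseteq\Omega_t$, we have $\mathbb I_S(1_B(X_t);Y_{T_t(S)}\mid Y_t)\le\delta$.

**S2.** No refinement of $\tau$ that changes only levels below $j$ and has size at most $|\tau|2^{|\tau|^n}$ lowers $\Phi_j$ by more than $\delta$.

*Step 1: stability removes ambiguity.* Suppose that $\tau$ is stable at all levels, and fix $S$. Let $\mathrm{amb}(y)$ be the largest total variation distance between the distributions of $Y$ under a $D$-implementation of $Y_S\gets y$ and under the reference implementation. For some event $E$ and densities $h_t$ with values in $[0,D]$,
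$$\mathrm{amb}(y)=\mathbb E_S\Big[\prod_{t\in S}h_t(X_t)\cdot\big(1_E(Y)-{\Pr}_S(Y\in E\mid Y_S=y)\big)\ \Big|\ Y_S=y\Big].$$
This expression is linear in each $h_t$. So we can replace each $h_t$ in turn by $D$ times the indicator of some set $B_t^y$ without decreasing it. Let $Z_t$ indicate whether $X_t\in B_t^{Y_S}$, and let $Z=(Z_t)_{t\in S}$. The inequalities of Pinsker and Jensen give
$$\mathbb E_S\,\mathrm{amb}(Y_S)\le D^n\,\mathbb E_S\,\mathrm{TV}\big(\mathrm{law}(Y\mid Z,Y_S),\mathrm{law}(Y\mid Y_S)\big)\le D^n\sqrt{\mathbb I_S(Z;Y\mid Y_S)/2}.\tag{1}$$

Expand the mutual information by the chain rule, level by level. Within level $j$, take first the block $Q_j(S)$ and then the blocks $T_t(S)$. There are at most $n$ nonempty blocks. We show that each contributes at most $\delta$.

Consider $Q=Q_j(S)$. Let $\sigma$ refine $\tau$ by all the sets $B_t^y$ with $t\in S$ of level below $j$. Its size is at most $|\tau|2^{|\tau|^n}$. The intervention values at levels $j$ and above are independent of $(X_{<j},X_Q)$. Together with $\sigma(X)_{<j}$, they determine $Z$ and $Y_S$. So the contribution of $Q$ is at most
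$$\mathbb H_S(Y_Q\mid Y_{<j})-\mathbb H_S(Y_Q\mid\sigma(X)_{<j}).$$
No summand of $\Phi_j$ increases in passing to $\sigma$, so this is at most $\delta$ by S2.

Consider $T=T_t(S)$. Let $O$ consist of $X_{S\setminus\{t\}}$ and the low-level values in all earlier blocks. The nodes of $T$ are simple, so $O$ is independent of $(X_t,X_T)$. Also, $(Z_t,Y_t,O)$ determines $Z$ and $Y_S$. The contribution of $T$ is thus at most
$$\mathbb H_S(Y_T\mid Y_t)-\mathbb H_S(Y_T\mid Z_t,Y_t,O).$$
For each fixed value of $O$, $Z_t$ is the indicator of a fixed subset of $\Omega_t$. So this is at most $\delta$ by S1.

By (1), $\mathbb E_S\,\mathrm{amb}(Y_S)\le\alpha/2$. If $\tau$ is also $\alpha/(2n)$-fine, then Lemma A.1(b) and the triangle inequality give a $D$-robust $\alpha$-abstraction.

*Step 2: obtaining stability.* Define a procedure $\mathrm{Refine}(j)$ as follows.

1. Go through the nodes $t$ of level $j$ in decreasing order. While S1 fails for $t$ and some $S$ and $B$, split the cells of $\tau_t$ by $B$.
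2. If $j\ge1$, run $\mathrm{Refine}(j-1)$. If S2 now fails at level $j$, replace $\tau$ by a refinement that witnesses the failure, and repeat part 2.

S1 for $t$ involves only $t$ and later nodes of level $j$, and part 2 changes only lower levels. S2 is trivial at level 0. So if the procedure stops, $\tau$ is stable at all levels up to $j$.

Let $\Lambda=\lceil n2^n/\delta\rceil$ and $b=(1+\Lambda)^{n+1}$, so that $b\ge\max(n,8)$. We claim that if $x\ge b$ is an integer and initially $|\tau|\le2^x$, then $\mathrm{Refine}(j)$ stops with $|\tau|\le A_{j+2}(x^3)$.

In part 1, each split at $t$ lowers $\sum_{S\ni t}\mathbb H_S(Y_{T_t(S)}\mid Y_t)$ by more than $\delta$. This sum starts at no more than $n2^n\log|\tau|$. So treating $t$ multiplies $\log|\tau|$ by at most $1+\Lambda$. Part 1 therefore ends with $\log|\tau|\le x_0=(1+\Lambda)^nx\le x^2$, which proves the claim for $j=0$.

Now let $j\ge1$. In part 2, $\Phi_j$ starts at no more than $n2^nx_0$ and never increases. Each repetition lowers it by more than $\delta$. So $\mathrm{Refine}(j-1)$ is run at most $\Lambda x_0+1\le x^2$ times. Suppose that $\log|\tau|\le z$, where $z\ge b$. By induction, one refinement followed by $\mathrm{Refine}(j-1)$ leaves size at most
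$$A_{j+1}\big((z+2^{nz})^3\big)\le A_{j+1}\big(2^{2^z}\big)\le A_{j+1}^{(3)}(z).\tag{2}$$
The final size is thus at most
$$A_{j+1}^{(3x^2)}(x^2)\le A_{j+1}^{(4x^2)}(1)\le A_{j+2}(x^3),$$
as claimed.

Start with the $\tau$ of Lemma A.1(a) for $\eta=\alpha/(2n)$, and run $\mathrm{Refine}(k)$. We can take $x=\alpha^{-O(1)}$, which gives the first bound.

If all nodes of level $k\ge1$ are sinks, then part 1 of $\mathrm{Refine}(k)$ does nothing, and $\Phi_k\le n2^n\log q$. So (2) is applied at most $\Lambda\log q+1=O(\alpha^{-2})$ times. Since $x\le A_{k+1}^{(\lceil\log x\rceil)}(1)$, the final size is at most $A_{k+2}(O(\alpha^{-2}))$. ∎

The lower bound needs three lemmas. In all three, $(\tau,M_H)$ is a $D$-robust $\alpha$-abstraction, $\beta=4\alpha/\lambda$, and probabilities are taken under $\Pr_S$ for $S=\{i,t\}$. For a function $g$ of $Y_i$, write $\|g\|=\mathbb E|g(Y_i)|$. A function of $X_v$ is *readable with error $e$* if some function of $Y_v$ agrees with it with $\mu_v$-probability at least $1-e$.

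**Lemma A.2.** *Let $Z$ be a function of $Y$ with values in $[-1,1]$, and let $f_x(y)=\mathbb E[Z\mid X_t=x,Y_i=y]$. Let $R$ be a function of $X_t$. Suppose that the values of $X_t$ outside a set of $\mu_t$-mass at most $e$ are called good, and that $\|f_x-f_{x'}\|\ge\Delta$ whenever $x,x'$ are good and $R(x)\ne R(x')$. Then $R$ is readable with error $e+2\beta/\Delta$.*

**Proof.** Fix cells $c$ of $\tau_t$ and $y$ of $\tau_i$. Let $\bar f_c(y)$ be the mean of $f_x(y)$ over $x\sim\mu_t(\cdot\mid c)$. Let $\phi(x)$ indicate whether $f_x(y)>\bar f_c(y)$, and let $p$ be its mean on $c$.

Give $X_t$ one of the two densities $1\pm\lambda(\phi-p)$ relative to $\mu_t(\cdot\mid c)$, and give $X_i$ its reference distribution on $y$. Both choices are $D$-implementations. Their expectations of $Z$ differ by $\lambda\,\mathbb E[\,|f_{X_t}(y)-\bar f_c(y)|\mid Y_t=c]$. This difference is at most $4\,\mathrm{err}(y,c)$, since both are within $\mathrm{err}(y,c)$ of the high-level prediction. Averaging over the cells gives $\mathbb E\|f_{X_t}-\bar f_{Y_t}\|\le\beta$.

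So $\|f_x-\bar f_{\tau_t(x)}\|<\Delta/2$ outside a set of mass at most $2\beta/\Delta$. Good points that satisfy this inequality and lie in the same cell have the same value of $R$. ∎

We use a linear code, obtained by the usual random argument. Let $m$ be a sufficiently large power of 2, and let $m/16\le\kappa\le m/8$. There are $g_1,\dots,g_m\in\mathbb F_2^\kappa$ such that

- their restrictions to the first $m/16$ coordinates are distinct and nonzero;
- every $\rho\neq0$ has $\langle\rho,g_\ell\rangle=1$ for at least $m/4$ values of $\ell$.

Indeed, by Hoeffding's inequality, uniformly random vectors fail with probability at most $m^22^{-m/16}+2^{m/8}e^{-m/8}<1$. Fix such vectors for each $m$ and $\kappa$, and write $\chi(\rho,\ell)=(-1)^{\langle\rho,g_\ell\rangle}$.

A *lookup from $i$ to $t$* consists of an *index* $I$ and a *table* $R$. The index is a function of $X_i$ that is uniform on $\{1,\dots,m\}$ under $\mu_i$. The table is a function of $X_t$ with values in $\mathbb F_2^\kappa$. The first $m/16$ bits of $R$ are its *pad*, and $\chi(R,I)$ is the *sign* of the lookup.

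Let $\psi_\rho(y)=\mathbb E[\chi(\rho,I)\mid Y_i=y]$. Suppose that $I$ is readable with error $1/64$, by a guess $\hat I$. Both $\chi(\rho,I)$ and $\psi_\rho(Y_i)$ are within $1/32$ of $\chi(\rho,\hat I)$ in mean absolute value. Hence
$$\mathbb E|\psi_\rho(Y_i)-\chi(\rho,I)|\le1/16\quad\text{for every }\rho.\tag{3}$$

**Lemma A.3.** *Suppose that the index of a lookup is readable with error $1/64$, and that some $\pm1$-valued function $Z$ of $Y$ equals its sign with probability at least $1-e$. Then its table is readable with error $32e+8\beta$.*

**Proof.** We have $\mathbb E\|f_{X_t}-\psi_R\|\le2e$. Call $x$ good if $\|f_x-\psi_{R(x)}\|\le1/16$. This fails with probability at most $32e$. For $\rho\neq\rho'$, the code gives $\mathbb E|\chi(\rho,I)-\chi(\rho',I)|\ge1/2$, so $\|\psi_\rho-\psi_{\rho'}\|\ge3/8$ by (3). Apply Lemma A.2 with $\Delta=1/4$. ∎

The next lemma lets a single observed sign serve on the order of $\alpha^{-2}$ lookups. It uses a stopped random walk, as does the construction of Fox and Lovász (2017). We recover each table by a separate correlation test, so errors do not accumulate from one lookup to the next.

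**Lemma A.4.** *Let $(I_s,R_s)$, $s=1,\dots,r$, be lookups from $i$ to $t$, and let $N$ be a positive integer. Suppose that the indices are independent, with sizes $m_1\ge N$ and $m_{s+1}\ge2^{m_s}$. Suppose that the pads are jointly uniform and independent of all the other bits of the tables. Define*
$$W_0=0,\qquad W_s=W_{s-1}+e_s\,\chi(R_s,I_s)/N,$$
*where $e_s$ indicates whether $|W_{s-1}|<1$. Suppose that some $\pm1$-valued function $Z$ of $Y$ has $\mathbb E[Z\mid X_i,X_t]=W_r$. Then for each $s$, if $I_s$ is readable with error $1/64$, the table $R_s$ is readable with error*
$$8r/N^2+16\beta N+\zeta(N),\qquad\text{where }\ \zeta(N)=1024N^22^{-3N/4}+64\cdot2^{-3N/8}.$$

**Proof.** Note that $|W_s|\le1$ for all $s$. We first record an orthogonality bound. If $h$ is a function of $X_i$ with $|h|\le1$, then $\mathbb E[h\,\chi(\rho,I_s)]=\sum_\ell v_\ell\chi(\rho,\ell)$, where $|v_\ell|\le1/m_s$. The functions $\chi(\cdot,\ell)$ are orthonormal when the pad is uniform and the other bits are fixed. So
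$$\mathbb E_{\text{pad of }\rho}\big(\mathbb E[h\,\chi(\rho,I_s)]\big)^2\le1/m_s.\tag{4}$$

Fix $s$, and let $\psi_\rho$ refer to the $s$th lookup. For a value $x$ of $X_t$, write $\mathbb E_x$ for expectation over $X_i$ with $X_t=x$. Then
$$\mathbb E[f_x(Y_i)\psi_\rho(Y_i)]=\underbrace{\mathbb E_x[W_{s-1}\psi_\rho]}_{\mathrm{Past}(x,\rho)}+\underbrace{\mathbb E_x[(W_s-W_{s-1})\psi_\rho]}_{\mathrm{Now}(x,\rho)}+\underbrace{\mathbb E_x[(W_r-W_s)\psi_\rho]}_{\mathrm{Future}(x,\rho)}.$$
Call $x$ good if

1. $\mathbb E_x e_s\ge7/8$;
2. $|\mathrm{Past}(x',R_s(x))|\le1/(32N)$ for every $x'$;
3. $|\mathrm{Future}(x,\rho)|\le1/(32N)$ for every $\rho$.

We bound the probability that each condition fails.

Because of the pads, the signs are independent and unbiased, so $W$ is a martingale. Thus $\Pr(e_s=0)\le\mathbb EW_{s-1}^2\le r/N^2$. Condition 1 therefore fails with probability at most $8r/N^2$.

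Condition 2 is trivial for $s=1$, so let $s\ge2$. We have $\mathrm{Past}(x',\rho)=\mathbb E[h\,\chi(\rho,I_s)]$, where $h=\mathbb E_{x'}[W_{s-1}\mid Y_i]$. This $h$ depends on $x'$ only through the first $s-1$ tables. These have at most $2^{(m_1+\dots+m_{s-1})/8}\le m_s^{1/4}$ joint values. By (4), Chebyshev's inequality and a union bound, condition 2 fails with probability at most $m_s^{1/4}(32N)^2/m_s\le1024N^22^{-3N/4}$.

For condition 3, fix $\rho$. For $s'>s$, the function $e_{s'}\psi_\rho$ does not involve the pad of $R_{s'}$. So (4) gives
$$\mathbb E|\mathrm{Future}(X_t,\rho)|\le\frac1N\sum_{s'>s}m_{s'}^{-1/2}\le\frac2N\,2^{-m_s/2}.$$
There are at most $2^{m_s/8}$ values of $\rho$. By Markov's inequality and a union bound, condition 3 fails with probability at most $64\cdot2^{-3N/8}$.

Now let $x,x'$ be good, with $\rho=R_s(x)\ne R_s(x')$. Given $X_t$, the variable $e_s$ depends only on earlier indices, so it is independent of $I_s$. The code gives $\mathbb E[\chi(R_s(x'),I_s)\chi(\rho,I_s)]\le1/2$. Together with (3), this yields
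$$N\cdot\mathrm{Now}(x,\rho)\ge\tfrac78-\tfrac1{16},\qquad N\cdot\mathrm{Now}(x',\rho)\le\tfrac12+\tfrac1{16}.$$
The four Past and Future terms total at most $1/(8N)$ in absolute value. Hence $\mathbb E[(f_x-f_{x'})\psi_\rho]\ge1/(8N)$. Since $|\psi_\rho|\le1$, Lemma A.2 applies with $\Delta=1/(8N)$. ∎

**Theorem 4.3.** *For some absolute $c>0$, if $G$ has junction depth $k\ge1$, $D>1$ and $0<\alpha\le c^k\lambda$, then some Markovian system on $G$ with a single nonconstant, eight-valued outcome has no $D$-robust $\alpha$-abstraction of size below $A_{k+2}(c^k\lambda^2\alpha^{-2})$.*

**Proof.** Let $\varepsilon_j=128^{-j}$. Let $N$ be the largest power of 2 with $16\beta N\le\varepsilon_k/3$, and let $r=\lfloor\varepsilon_kN^2/24\rfloor$. Then $N>\varepsilon_k\lambda/(384\alpha)$. If $c$ is small enough, $N$ exceeds any given absolute constant, $\zeta(N)\le\varepsilon_k/3$, and $r\ge\lfloor c^k\lambda^2\alpha^{-2}\rfloor$. The error in Lemma A.4 is then at most $\varepsilon_k$.

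Choose a directed path through junctions $w_1,\dots,w_k$ that starts with an edge $a\to w_1$ and ends at $w_k$. Let $t_j$ be the predecessor of $w_j$ on the path, so that $t_1=a$. Let $h_j$ be another parent of $w_j$. Either $h_j$ is off the path, or it is on the path strictly before $t_j$. In particular, $h_1$ is off the path. The $h_j$ need not be distinct.

*The lookups.* A *register* at a node is a coordinate of its variable that is set by the node's own exogenous variable, uniformly and independently of all other registers. Begin with a register $I_0$ at $a$ with values $1,\dots,N$, and call it the *current index*. The following procedure $\mathrm{Call}(j)$ creates further registers and records lookups of *stage* $j$.

1. Let $I$ be the current index, with $m$ values. If $h_j$ is on the path, put $I'=I$. Otherwise, create a register $I'$ of $m/8$ bits at $h_j$, and record an *up lookup* from $a$ to $h_j$ with index $I$ and table $I'$. Let $m'$ be the number of values of $I'$.
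2. Record a *down lookup* with index $I'$, from the node holding $I'$ to $t_j$. Its table is defined as follows.
   - If $j=1$, it is a new register of $m'/8$ bits at $a$, which becomes the current index.
   - If $j>1$, run $\mathrm{Call}(j-1)$ a total of $m'/32$ times. The table is a new register of $m'/16$ bits at $t_j$, followed by the signs, written as bits, of the stage-$(j-1)$ lookups recorded in these runs.

Each run of $\mathrm{Call}(j-1)$ records at most two lookups of stage $j-1$, so all tables have permitted lengths. Run $\mathrm{Call}(k)$ a total of $r$ times.

*Growth.* Let $z$ be the size of the current index divided by 32. We claim that $\mathrm{Call}(j)$ ends with
$$z\ge A_{j+1}(m'/32)\ge A_{j+1}(m/32).$$
For $j=1$, this holds because $2^{m'/8}/32\ge2^{m'/32}$. For $j>1$, each of the $m'/32$ runs replaces $z$ by at least $A_j(z)$, which proves the claim. So the final index has at least $32A_{k+2}(r)$ values.

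Consecutive stage-$k$ lookups of the same kind (up or down) have index sizes satisfying $m_{s+1}\ge2^{m_s}$. For $k=1$, the map $m\mapsto2^{m/8}$ is applied twice between them. For $k\ge2$, each call ends with a current index of size at least $A_3(m'/32)\ge2^{m'}$.

*The equations.* The variables at $a$ and at the $h_j$ that are off the path consist of their registers. All other variables off the path are constant.

For $j<k$, each path node from $w_j$ to $t_{j+1}$ holds a copy of $X_a$ and all the stage-$j$ signs, together with any registers of its own. The copy of $X_a$ is taken from its predecessor on the path. The signs are computed at $w_j$ and copied along the path to $t_{j+1}$. The range of each variable is the product of the ranges of its coordinates.

To compute an up sign, $w_j$ reads the index from the copy of $X_a$ at $t_j$ and the table from $h_j$. To compute a down sign, it reads the table from $t_j$ and the index from $h_j$, using the copy of $X_a$ there if $h_j$ is on the path.

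The node $w_k$ computes the stage-$k$ signs in the same way, but does not store them. It forms the walks $W^{\rm up}$ and $W^{\rm down}$ of Lemma A.4, with $W^{\rm up}=0$ if there are no up lookups of stage $k$. Using its own exogenous variable, it outputs three random signs with means $I_0/N$, $W_r^{\rm up}$ and $W_r^{\rm down}$, where $I_0$ is read from $t_k$. These three signs are the only nonconstant outcome. This is a Markovian model on $G$.

The lookups of stage $j$ use at most two intervention sets. They are $\{a,h_j\}$ and $\{h_j,t_j\}$ if $h_j$ is off the path, and $\{a,t_j\}$ otherwise. For each lookup, the index and table that $w_j$ reads under its intervention set are exactly those set by the intervention, since no copy on the way is intervened on.

*The reference distributions.* These are uniform, except at $t_2,\dots,t_k$. For $j=1,\dots,k-1$ in turn, let $\mu_{t_{j+1}}$ be the average of the uniform distribution and the distributions of $X_{t_{j+1}}$ under $\Pr_S$ for the one or two stage-$j$ sets $S$. Each of these distributions is then at most $3\mu_{t_{j+1}}$. The registers at $t_{j+1}$ are uniform and independent of its other coordinates in every component of the average, and hence under $\mu_{t_{j+1}}$.

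*Every table is readable.* Let $(\tau,M_H)$ be a $D$-robust $\alpha$-abstraction. Apply Lemma A.2 to the first output sign, with $t=a$, $i=h_1$ and $\Delta=1/N$. It shows that $I_0$ is readable with error $2\beta N\le\varepsilon_k$.

We show that the table of every stage-$j$ lookup is readable with error $\varepsilon_j$, by induction on the order of recording. A down lookup is recorded before the calls that fill its table. The index of any lookup is $I_0$ or the table of an earlier lookup, so it is readable with error $\varepsilon_1<1/64$.

If $j=k$, apply Lemma A.4 to the stage-$k$ lookups of the same kind and the corresponding output sign.

If $j<k$, the sign of the lookup belongs to the table of an earlier down lookup of stage $j+1$. It can therefore be guessed from $Y_{t_{j+1}}$ with error at most $\varepsilon_{j+1}$ under $\mu_{t_{j+1}}$. Under the lookup's own intervention set, the same guess has error at most $3\varepsilon_{j+1}$. By Lemma A.3, the table is readable with error $96\varepsilon_{j+1}+8\beta\le\varepsilon_j$. This completes the induction.

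In particular, the final index is readable with error below $1/2$. It is uniform on at least $32A_{k+2}(r)$ values, so $\tau_a$ has at least $A_{k+2}(r)$ cells. ∎

**Corollary 4.4.** *For fixed $q\ge8$ and $D>1$, and junction depth $k\ge1$, $K_G(\alpha)$ is (a) $A_{k+2}(\alpha^{-\Theta(1)})$, and (b) $A_{k+2}(\Theta(\alpha^{-2}))$ if all nodes of level $k$ are sinks. (c) Its maximum over graphs with $n\ge3$ nodes is $A_n(\Theta(\alpha^{-2}))$.*

**Proof.** Parts (a) and (b) combine the two theorems. For (c), the first junction on a path has two parents, so $k\le n-2$. The complete acyclic graph attains this value. If $k=n-2$, the junctions on a path with $k$ junctions and these two parents account for all the nodes. So there is just one node of level $k$, it is a sink, and (b) applies. If $k<n-2$, Theorem 4.2 gives size at most $A_{n-1}(\alpha^{-C})\le A_n(O(\log(1/\alpha)))$. ∎

**Proposition 5.2.** *For some $C=C(n,q,D)$ and all $0<\alpha\le1/2$, every system has a modularly $D$-robust $\alpha$-abstraction of size at most $2^{\alpha^{-C}}$.*

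**Proof.** Take $\delta$ and the initial $\tau$ as in the proof of Theorem 4.2. Let $w=\lceil2^{n+2}/\delta\rceil$, and define
$$\Psi=\sum_vw^v\sum_S\mathbb H_S(Y_v\mid Y_1,\dots,Y_{v-1}).$$
Suppose that some modular family of implementations has average distance above $\alpha/2$ from the reference implementations. Its densities on the different cells combine into one function $h_t:\Omega_t\to[0,D]$ for each $t\in S$. Fix a witnessing event for each $y$. The average distance is then an expression that is linear in each $h_t$. So (1) holds for this average, with $Z_t$ the indicator of a single set $B_t$.

By the chain rule and the independence of later intervention values, some $v\notin S$ has
$$\mathbb I_S\big((Z_t)_{t\in S,\,t<v};Y_v\mid Y_1,\dots,Y_{v-1}\big)>\delta.$$
Split $\tau_t$ by $B_t$ for these $t$. The $v$th term of $\Psi$ falls by more than $w^v\delta$, and later terms do not rise. Each earlier entropy rises by at most one bit, for a total of at most $2^{n+1}w^{v-1}\le w^v\delta/2$. So $\Psi$ falls by at least 1, while $|\tau|$ at most doubles.

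Initially $\Psi\le\alpha^{-O(1)}$, so the process stops with $|\tau|\le2^{\alpha^{-O(1)}}$. Lemma A.1(b) supplies the high-level model. ∎

## References

Beckers, S., F. Eberhardt, and J. Y. Halpern (2019). Approximate causal abstraction. In *Proc. UAI*. arXiv:1906.11583.

Beckers, S. and J. Y. Halpern (2019). Abstracting causal models. In *Proc. AAAI*.

Chalupka, K., T. Bischoff, P. Perona, and F. Eberhardt (2016a). Unsupervised discovery of El Niño using causal feature learning on microlevel climate data. In *Proc. UAI*.

Chalupka, K., P. Perona, and F. Eberhardt (2016b). Multi-level cause-effect systems. In *Proc. AISTATS*. arXiv:1512.07942.

Delimpaltadakis, G. and G. Gleizer (2025). An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

Figueira, D., S. Figueira, S. Schmitz, and P. Schnoebelen (2011). Ackermannian and primitive-recursive bounds with Dickson's lemma. In *Proc. LICS*.

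Fox, J. and L. M. Lovász (2017). A tight lower bound for Szemerédi's regularity lemma. *Combinatorica 37*. arXiv:1403.1768.

Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica 19*.

Gowers, W. T. (1997). Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis 7*.

Méloux, M., T. Pimentel, F. Portet, and M. Peyrard (2026). Validating causal abstraction metrics on simulated complex systems. arXiv:2607.00267.

Moshkovitz, G. and A. Shapira (2019). A tight bound for hypergraph regularity. *Geometric and Functional Analysis 29*. arXiv:1907.07639.

Rischel, E. F. and S. Weichwald (2021). Compositional abstraction error and a category of causal models. In *Proc. UAI*.

Rubenstein, P. K., S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup, and B. Schölkopf (2017). Causal consistency of structural equation models. In *Proc. UAI*.

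Saulus, T., S. Lacoste-Julien, and D. Sridhar (2026). Unsupervised causal abstractions discovery. arXiv:2606.19594.

Spirtes, P. and R. Scheines (2004). Causal inference of ambiguous manipulations. *Philosophy of Science 71*.

Szemerédi, E. (1978). Regular partitions of graphs. In *Problèmes combinatoires et théorie des graphes*. CNRS.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics 1*.

Xia, K. and E. Bareinboim (2025). Causal abstraction inference under lossy representations. In *Proc. ICML*. arXiv:2509.21607.
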